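\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[explicit]{titlesec}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\def\ci{\mathrel{\perp\!\!\!\perp}}
\def\R{\mathbb{R}}
\def\Pn{\mathbb{P}_n}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\titleformat{\section}
  {\normalfont\Large\bfseries\centering}{\thesection.}{1em}{\MakeUppercase{#1}}

\begin{document}

\title{\bf Sharp Tests and Bounds for a Treatment Effect with One Mismeasured Confounder: Linear Models, Heteroscedastic Error and Affiliated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Suppose a scalar confounder is measured once, with unbiased and nondifferential error whose unknown distribution may vary with the true value. If the mean exposure is linear in the confounder, the sharp null hypothesis of no treatment effect is known to imply moment equalities. For a slope of known sign, we show that it also implies a family of moment inequalities. Our main result is a converse. When the exposure and the measurement are affiliated (totally positive of order two) given the outcome and covariates, no further implication can be tested. Moreover, the smallest departure from the linear exposure model that explains the data is the norm of an isotonic regression. For bounded data and a compact parameter set, we give a test that is valid in finite samples without a rank condition. It is consistent against every affiliated alternative at which any valid test has power above its level. The converse also yields the sharp identified set for the slope in linear errors-in-variables regression with heteroscedastic errors and affiliated data. Each endpoint strictly improves on Frisch's bound unless the corresponding observed regression is linear. Under a linear outcome model, with outcome and measurement affiliated in each treatment arm, we obtain sharp bounds on the average causal effect.
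\end{abstract}

\noindent{\it Keywords:} Causal inference, Errors in variables, Isotonic regression, Measurement error, Partial identification, Total positivity

\section{Introduction}\label{sec:intro}

Adjusting for an error-prone measurement $X$ of a confounder $X^*$ removes only part of the confounding, so an exposure $A$ can appear to affect an outcome $Y$ when it does not. \citet{miles2016} showed that a valid test is nevertheless possible without replicates, validation data or knowledge of the error distribution. If the mean of $A$ is linear in $X^*$ given error-free covariates $C$, then under the null hypothesis the outcome is an instrument in the exposure model, and overidentifying restrictions can be tested. Their linear test allows the error variance to change with $X^*$, as it does for counts and for many concentrations. It has gaps, however. With a binary outcome and no covariates, for example, there is no overidentifying restriction. The authors also note that their goodness-of-fit checks do not detect nonlinearity in $X^*$. One would like to know whether such gaps belong to the method or to the data.

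In this paper, we determine what the data can reveal when there is one error-prone confounder and $(A,X)$ is affiliated given $(C,Y)$. Affiliation is a positive-dependence condition on the observed distribution. We assume that the error is unbiased and nondifferential, and that the sign of the slope on $X^*$ is known. Under the sharp null hypothesis, the residual of the linear exposure model then cannot be positively correlated with any function that decreases in $A$ and increases in $X$ (Theorem \ref{thm:nec}). We prove that these inequalities are also sufficient for a latent confounder with the required conditional means to exist (Theorem \ref{thm:sharp}). For bounded data and a compact parameter set, this leads to a single test that detects every affiliated alternative that can be detected at all (Theorems \ref{thm:test} and \ref{thm:complete}).

The underlying question is an old one about fitting a line when both variables have errors. It has two classical answers. If the errors are merely uncorrelated with each other and with $X^*$, the slope is confined to the interval between the forward and reverse regression slopes \citep{frisch1934,klepper1984}. If the errors and $X^*$ are mutually independent, a nonzero slope is identified whenever $X^*$ is not normal \citep{reiersol1950}. Later identification results for nonlinear models retain independence of one or both errors \citep{schennach2013,hu2022,gassiat2022}, or use a third variable and completeness conditions \citep{hu2008}. \citet{schennach2014} gives a general numerical method for moment models with latent variables. We know of no explicit sharp solution in the intermediate case, where the errors have conditional mean zero but are otherwise arbitrary. Theorem \ref{thm:slope} provides one for affiliated data. Its endpoints are extreme values of the grouping slopes of \citet{wald1940}. The consistency of grouping when the support has a suitable gap \citep{neyman1951} corresponds to a case in which the endpoints meet.

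Within causal inference, \citet{miles2024} construct instruments from the exposure and error-free covariates in a linear outcome model. \citet{miao2018} and \citet{wu2025} test the causal null from a single proxy under rank or completeness conditions, and \citet{vollmer2026} identify effects from a single proxy whose error mechanism is known. These papers give sufficient conditions for a method to succeed. Our concern is with necessary and sufficient conditions, in a model that has neither a completeness condition nor a known error mechanism.

The main idea is a converse to the correlation inequality of \citet{harris1960}. That inequality says that two functions of independent variables, monotone in the same directions, are nonnegatively correlated. It therefore constrains any mixture of product distributions, a fact used for latent variable models by \citet{holland1986}. We show that an affiliated distribution satisfying the constraints can always be split into product distributions whose means lie on a prescribed line. The splitting is in the spirit of the localization method of \citet{lovasz1993}. For a binary exposure it is close to the representation of monotone majorized functions as mixtures of interval averages in \citet{kleiner2021}. All proofs are in the Appendix.

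\section{A Class of Moment Inequalities Robust to Measurement Error}\label{sec:class}

Let $Y_a$ be the counterfactual outcome at exposure level $a$, with $Y=Y_A$. We observe real variables $A$ and $X$ with finite variances, and a random vector $Z\equiv(C,Y)$. Let $b(C)$ be a known square-integrable vector of functions that includes a constant, and let $\Theta$ be a set of parameters $\theta=(\gamma,\beta)$ with $\beta>0$.

\begin{Assumption}\label{as:conf}
$Y_a\ci A\mid X^*,C$ for every $a$.
\end{Assumption}
\begin{Assumption}\label{as:err}
$E(X\mid X^*,C)=X^*$ and $X\ci(A,Y)\mid X^*,C$.
\end{Assumption}
\begin{Assumption}\label{as:lin}
$E(A\mid X^*,C)=\gamma^Tb(C)+\beta X^*$ for some $\theta\in\Theta$.
\end{Assumption}

\noindent The conditional distributions of $X$, $A$ and $Y$ given $(X^*,C)$ are otherwise unrestricted. We test the sharp null hypothesis H$_0$: $Y_a=Y$ for all $a$. Let $\mathcal{N}$ be the set of observed laws allowed by H$_0$ and Assumptions \ref{as:conf}--\ref{as:lin}. Under these conditions $A$, $X$ and $Y$ are mutually independent given $(X^*,C)$, and so
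\begin{align}
E(X\mid X^*,A,Z)&=X^*,\label{eq:m1}\\
E(A\mid X^*,X,Z)&=\gamma^Tb(C)+\beta X^*.\label{eq:m2}
\end{align}
We call $\theta$ \emph{compatible} with an observed law $P$ if some joint law of $(A,X,Z,X^*)$ with margin $P$ satisfies (\ref{eq:m1}) and (\ref{eq:m2}). These equations give $\Cov(A,X\mid Z)=\beta\Var(X^*\mid Z)$, so the sign of $\beta$ is that of an observable covariance, unless that covariance vanishes. A negative slope is handled by changing the signs of $X$ and $X^*$.

Assumption \ref{as:err} is weaker than the classical assumption of a centered error that is independent of all other variables. It is stronger than what the linear test of \citet{miles2016} requires, namely that the error be mean independent of $Z$. Some strengthening is needed in order to learn more. Indeed, whenever $E\{A-\gamma^Tb(C)-\beta X\mid Z\}=0$, the choice $X^*=\{A-\gamma^Tb(C)\}/\beta$ satisfies their condition and leaves no treatment effect.

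Define $W_\theta\equiv\gamma^Tb(C)+\beta X$ and the residual $R_\theta\equiv A-W_\theta$. Let $\mathcal{D}$ be the convex cone of bounded Borel functions $f(a,x,z)$ that are nonincreasing in $a$ and nondecreasing in $x$. Writing $f$ for $f(A,X,Z)$, put
\[
\Delta(\theta)\equiv\sup_{f\in\mathcal{D}}E(2R_\theta f-f^2).
\]
This is the squared norm of the $L^2$ projection of $R_\theta$ on the closure of $\mathcal{D}$. That projection is a bivariate isotonic regression within levels of $Z$. It is taken in the directions opposite to those in which $R_\theta$ itself is monotone.

\begin{Theorem}\label{thm:nec}
Let $\beta>0$. Every $X^*$ satisfying (\ref{eq:m1}) obeys
\begin{equation}\label{eq:misfit}
E\Big[\big\{E(A\mid X^*,X,Z)-\gamma^Tb(C)-\beta X^*\big\}^2\Big]\ \ge\ \Delta(\theta).
\end{equation}
In particular, if $\theta$ is compatible with $P$, then $\Delta(\theta)=0$, or equivalently
\begin{equation}\label{eq:ineq}
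E\{R_\theta f(A,X,Z)\}\le0\quad\text{for all }f\in\mathcal{D}.
\end{equation}
\end{Theorem}

Both $f$ and $-f$ belong to $\mathcal{D}$ when $f$ depends on $z$ alone. Such functions give $E(R_\theta\mid Z)=0$, the equality behind the propensity-score test of \citet{miles2016}. Truncations of $f=x$ and $f=-a$, multiplied by nonnegative functions of $z$, give Frisch's bounds within levels of $Z$. The remaining functions carry further information.

For example, suppose there are no covariates, and let $A=X^*+\eta$ and $X=X^*+\varepsilon$, where $X^*/2$, $\eta$ and $\varepsilon$ are independent random signs. Let $Y$ be binary with success probability $1/2+\kappa X^*+\psi A$, for small $\kappa>0$ and $\psi\ge0$. The equalities are solved by $\gamma=0$ and $\beta=(4\kappa+5\psi)/(4\kappa+4\psi)$, so they cannot detect $\psi$. Frisch's inequalities are strict at $\psi=0$, so they miss all small effects. In contrast, (\ref{eq:ineq}) with $f=\pm1$ gives $\gamma=0$. The functions $1\{x>0\}$ and $1\{a<0\}$ then give $\beta\ge1$ and $\beta\le1$. At $\beta=1$ we have $E(R_\theta Y)=\psi$. Hence every $\psi>0$ violates (\ref{eq:ineq}) for all $\theta$.

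\section{Sharpness of the Inequalities}\label{sec:sharp}

A law $Q$ on $\R^2$ is \emph{affiliated} if
\[
Q(I_1\times J_1)\,Q(I_2\times J_2)\ \ge\ Q(I_1\times J_2)\,Q(I_2\times J_1)
\]
for all intervals such that $I_1$ lies to the left of $I_2$ and $J_1$ lies to the left of $J_2$. We call the observed law $P$ affiliated if the conditional law of $(A,X)$ given $Z$ is affiliated almost surely.

A bivariate normal law with nonnegative correlation is affiliated. For binary $A$, the condition holds when $\Pr(A=1\mid X,Z)$ is nondecreasing in $X$. By the composition formula of \citet{karlin1968}, it also holds when $A$ and $X$ are independent given $(X^*,Z)$ and each has an increasing likelihood ratio in $X^*$. This covers log-concave additive errors, Poisson and binomial measurements, and multiplicative gamma or lognormal errors, with any distribution for $X^*$.

We now state the main result.

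\begin{Theorem}\label{thm:sharp}
Let $P$ be affiliated and let $\beta>0$. There is a latent variable $U$ with $A\ci X\mid U,Z$ such that $X^*\equiv E(X\mid U,Z)$ satisfies (\ref{eq:m1}) and attains equality in (\ref{eq:misfit}). Consequently, $\theta$ is compatible with $P$ if and only if (\ref{eq:ineq}) holds.
\end{Theorem}

Thus a search over all distributions of the confounder and of both errors reduces to one isotonic regression of observed variables. The theorem also shows that requiring full conditional independence given some latent $U$ yields nothing beyond the conditional mean restrictions (\ref{eq:m1}) and (\ref{eq:m2}).

The value of $\Delta$ bears on nonlinearity. Suppose that H$_0$ and Assumptions \ref{as:conf} and \ref{as:err} hold, but Assumption \ref{as:lin} may fail. The left side of (\ref{eq:misfit}) is then the mean squared distance between $E(A\mid X^*,C)$ and the linear model. Anyone who attributes a violation of (\ref{eq:ineq}) to nonlinearity must therefore posit a mean squared departure of at least $\inf_\theta\Delta(\theta)$. For affiliated laws, no larger bound follows from (\ref{eq:m1}).

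Affiliation cannot be replaced by positive correlation. Let $(A,X)$ be uniform on the four points $\pm(1,-1)$ and $\pm(2,2)$, with no $Z$, and take $\theta=(0,1)$. Then $\Cov(A,X)>0$, and (\ref{eq:ineq}) holds because $f(1,-1)\le f(-1,1)$. But $A$ and $X$ determine each other, so (\ref{eq:m1}) and (\ref{eq:m2}) would force $X=X^*=A$.

\section{A Test with Power Against Every Detectable Affiliated Alternative}\label{sec:test}

In this section we observe $n$ independent copies of $(A,X,Z)$, with empirical law $\Pn$. We assume that $A$ and $X$ take values in $[0,1]$, that $b$ is bounded, and that $\Theta$ is compact. The set $\mathcal{N}$ is restricted to this sample space. Let $\ell$ be the length of an interval containing all possible values of $A$ and of $W_\theta$, $\theta\in\Theta$.

The cone $\mathcal{D}$ is too large for uniform convergence of sample means, but most of its inequalities are redundant. For $B\subset\R$, define
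\[
\phi_B(a,w)\equiv(a-w)_+\,1\{[w,a]\subset B\}-(w-a)_+\,1\{[a,w]\cap B\neq\emptyset\}.
\]
By a dyadic interval we mean a set $\{t\in\R:u\le t<v\}$ whose endpoints are dyadic rationals or infinite. Let $\mathcal{H}_\theta$ consist of the functions
\[
\phi_B(A,W_\theta)\,1\{Z\in G\}\qquad\text{and}\qquad -R_\theta\,1\{Z\in G\},
\]
where $B$ is a finite, possibly empty, union of dyadic intervals and $G$ is a product of dyadic intervals. Indicators of rectangles serve as instruments here, as in \citet{andrews2013}. Put
\[
V(P,\theta)\equiv\sup_{h\in\mathcal{H}_\theta}E_P(h),\qquad V(P)\equiv\inf_{\theta\in\Theta}V(P,\theta)\ge0 .
\]
Let $h_i$ be the value of $h$ at the $i$th observation, let $\sigma_1,\dots,\sigma_n$ be independent random signs, and let $E_\sigma$ average over the signs only. Define
\[
c_n(\theta)\equiv2E_\sigma\Big(\sup_{h\in\mathcal{H}_\theta}\frac1n\sum_{i=1}^n\sigma_ih_i\Big)+6\ell\Big\{\frac{\log(2/\alpha)}{2n}\Big\}^{1/2}.
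\]
Our test rejects H$_0$ if $V(\Pn,\theta)>c_n(\theta)$ for every $\theta\in\Theta$.

\begin{Theorem}\label{thm:test}
Under the boundedness and compactness conditions of this section, the following hold for every $n$.
\begin{enumerate}
\item[(a)] If some $\theta\in\Theta$ is compatible with $P$, and in particular if $P\in\mathcal{N}$, the test rejects with probability at most $\alpha$.
\item[(b)] If $V(P)>0$, the test rejects with probability at least $1-K/\{n^{1/2}V(P)\}$, where $K$ depends only on $\alpha$, $\ell$ and the dimensions of $\theta$ and $Z$.
\end{enumerate}
\end{Theorem}

Neither part requires affiliation or identification of $\theta$. In particular, the level is maintained however weakly the confounder is associated with the outcome. The next result shows that, among affiliated laws, the test misses nothing that another test could find.

\begin{Theorem}\label{thm:complete}
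Under the same conditions, let $P$ be affiliated. If $V(P)>0$, the power of the test at $P$ tends to one. If $V(P)=0$, then for every $n$, every test of level $\alpha$ on $\mathcal{N}$ has power at most $\alpha$ at $P$.
\end{Theorem}

The competing tests need only be valid on $\mathcal{N}$. They may therefore exploit all the conditional independences in Assumptions \ref{as:conf} and \ref{as:err}, whereas our test uses only (\ref{eq:m1}) and (\ref{eq:m2}).

\section{Bounds and Identification Under Linear Models}\label{sec:bounds}

We now drop the boundedness conditions and apply Theorem \ref{thm:sharp} with no $Z$. This gives the linear errors-in-variables model with arbitrary heteroscedasticity,
\begin{equation}\label{eq:eiv}
X=X^*+\varepsilon,\quad A=\gamma+\beta X^*+\eta,\quad E(\varepsilon\mid X^*,\eta)=0,\quad E(\eta\mid X^*,\varepsilon)=0 .
\end{equation}
Call $L\subset\R^2$ a \emph{lower set} if $(a,x)\in L$, $a'\le a$ and $x'\ge x$ imply $(a',x')\in L$. In a plot of $A$ against $X$, it is the region below an increasing curve. For a Borel lower set, write $1_L$ for $1\{(A,X)\in L\}$. Wald's slope, which joins the centroids of the groups inside and outside $L$, is $s(L)\equiv\Cov(A,1_L)/\Cov(X,1_L)$. Define
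\[
\underline\beta\equiv\sup\{s(L):\Cov(X,1_L)>0\},\qquad
\overline\beta\equiv\inf\{s(L):\Cov(X,1_L)<0\}.
\]
Let $\mathcal{I}$ be the identified set, consisting of the real $\beta$ for which the law of $(A,X)$ has a representation (\ref{eq:eiv}).

\begin{Theorem}\label{thm:slope}
Suppose that (\ref{eq:eiv}) holds, that $A$ and $X$ have finite variances, and that $\Cov(A,X)>0$.
\begin{enumerate}
\item[(a)] We have
\[
\mathcal{I}\ \subset\ [\underline\beta,\overline\beta]\ \subset\ \left[\frac{\Cov(A,X)}{\Var(X)},\ \frac{\Var(A)}{\Cov(A,X)}\right].
\]
If $(A,X)$ is affiliated, then $\mathcal{I}=[\underline\beta,\overline\beta]$.
\item[(b)] The two intervals have the same lower endpoint if and only if $E(A\mid X)$ is linear in $X$. They have the same upper endpoint if and only if $E(X\mid A)$ is linear in $A$.
\item[(c)] If $\inf_p\|\varepsilon\|_p/\|X^*-EX^*\|_p=\inf_p\|\eta\|_p/\|X^*-EX^*\|_p=0$, then $\underline\beta=\overline\beta=\beta$. Each infimum is over the real $p\ge2$ at which its numerator is finite.
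\end{enumerate}
\end{Theorem}

Parts (b) and (c) do not require affiliation. By (c), a gamma or lognormal $X^*$ with sub-Gaussian errors gives point identification, however the error distributions vary with $X^*$.

The same theorem bounds a causal effect when linearity is placed on the outcome instead of the exposure. Let $A$ be binary with $\pi_a\equiv\Pr(A=a)>0$. Let $[\underline\beta_a,\overline\beta_a]$ be the interval above, computed from the law of $(Y,X)$ given $A=a$.

\begin{Corollary}\label{cor:ace}
Suppose that $E(X\mid X^*,A,Y)=X^*$ and $E(Y_a\mid X^*,X,A)=\gamma_a+\beta_aX^*$ for $a=0,1$. Suppose also that $Y$ and $X$ have finite variances and positive covariance in each arm. Then $E(Y_1-Y_0)$ equals
\[
E(Y\mid A=1)-E(Y\mid A=0)-(\pi_0\beta_1+\pi_1\beta_0)\{E(X\mid A=1)-E(X\mid A=0)\},
\]
with $\beta_a\in[\underline\beta_a,\overline\beta_a]$. If $(Y,X)$ is affiliated in each arm, every value of this form is attained by real-valued counterfactuals that satisfy the assumptions and reproduce the observed law.
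\end{Corollary}

No model for the propensity score is needed. If the tail condition of Theorem \ref{thm:slope}(c) holds in each arm, the average causal effect is identified.

\section{Extensions to Several Confounders and Other Links}\label{sec:exten}

The inequalities remain valid in two wider settings, for which we do not claim sharpness. First, let $X$ be a vector and put $W_\theta=\gamma^Tb(C)+\beta^TX$. Under (\ref{eq:m1}) and (\ref{eq:m2}), the proof of Theorem \ref{thm:nec} gives $E\{R_\theta f(A,W_\theta,Z)\}\le0$ for every $f\in\mathcal{D}$. The components of $\beta$ may have any signs, and the measurement errors may be dependent on one another. Theorem \ref{thm:test} then holds with the same proof.

Second, let $r(A,X,C)$ be any integrable residual that is nondecreasing in $A$, is nonincreasing in the scalar $X$, and has mean zero given $(X^*,C)$. Under H$_0$ and Assumptions \ref{as:conf} and \ref{as:err}, Harris's inequality applied given $(X^*,Z)$ yields $E(rf)\le0$ for all $f\in\mathcal{D}$. The logistic and log-linear residuals of \citet{miles2016} have this form when the slope is positive and the error is independent with the required exponential moment.

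\section{Discussion}\label{sec:discuss}

For one mismeasured confounder and affiliated data, we have described all testable implications of the sharp causal null under a linear exposure model with a slope of known sign. Using the outcome as an instrument captures the equalities. The rest of the information lies in monotone inequalities, which can detect an effect even when the equalities impose no restriction.

Some effects remain undetectable. \citet{miles2016} suggested a hybrid method that would fall back on the unadjusted analysis when confounding is weak. Suppose that there are no covariates, that the data are jointly normal with $\Cov(A,X)>0$, and that $X^*$ has no effect on the outcome, so that $Y\ci X\mid A$. Redefining the confounder as $E(X\mid A)$ shows that the observed law belongs to $\mathcal{N}$, whatever the size of the treatment effect, provided $\Theta$ contains the reverse regression line. A hybrid can gain power in this case only by adding assumptions.

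Our results have limitations. Sharpness refers to a model with no smoothness or positivity conditions on the latent distribution, and such conditions could create further testable implications. The critical value in Section \ref{sec:test} is conservative, and we have not studied the numerical performance of the test. A complete description for several confounders, or for laws that are not affiliated, remains open.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
By (\ref{eq:m1}), $X^*$ has finite variance. Put $T=E(A\mid X^*,X,Z)$ and $e=T-\gamma^Tb(C)-\beta X^*$, so that $R_\theta=(A-T)-\beta(X-X^*)+e$. Let $f\in\mathcal{D}$. Since $f(T,X,Z)$ is a function of $(X^*,X,Z)$,
\[
E\{(A-T)f(A,X,Z)\}=E[(A-T)\{f(A,X,Z)-f(T,X,Z)\}]\le0 .
\]
Similarly, by (\ref{eq:m1}),
\[
E\{(X-X^*)f(A,X,Z)\}=E[(X-X^*)\{f(A,X,Z)-f(A,X^*,Z)\}]\ge0 .
\]
Hence $E(2R_\theta f-f^2)\le E(2ef-f^2)\le E(e^2)$, which proves (\ref{eq:misfit}). Because $\mathcal{D}$ is a cone, $\Delta(\theta)=0$ is equivalent to (\ref{eq:ineq}).
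\end{proof}

The next lemma is the finite converse to Harris's inequality. For a table $p$ on a finite grid, write $p[h]=\sum_{a,x}p(a,x)h(a,x)$.

\begin{Lemma}\label{lem:finite}
Let $p\ge0$ and $r$ be functions on a finite product grid in $\R^2$. Suppose that
\begin{align}
&p(a,x)\,p(a',x')\ge p(a,x')\,p(a',x)\quad\text{whenever }a<a',\ x<x',\label{eq:tp2}\\
&p[r]=0,\quad\text{and}\quad p[r1_L]\le0\ \text{ for every lower set }L.\label{eq:low}
\end{align}
Then $p$ is a finite sum of product tables $q(a,x)=u(a)v(x)$, with $u,v\ge0$, each satisfying $q[r]=0$.
\end{Lemma}

\begin{proof}
Fix $r$. Call a nonnegative table \emph{admissible} if it satisfies (\ref{eq:tp2}) and (\ref{eq:low}), and \emph{decomposable} if it satisfies the conclusion. Decomposable tables form a convex cone. We use induction on the size $N$ of the support of $p$; the case $N=0$ is trivial. A lower set is \emph{proper} for $p$ if both it and its complement meet the support. It is \emph{tight} if it is proper and $p[r1_L]=0$. For a set that is not proper, $p[r1_L]=0$ follows from $p[r]=0$.

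\emph{Step 1: tables with a tight set.} Let $L$ be tight. We claim that $p1_L$ and $p1_{L^c}$ are admissible. Take $a<a'$ and $x<x'$. If $(a',x)\in L$, then all four corners of the rectangle lie in $L$. If $(a,x')\in L^c$, then all four lie in $L^c$. So for either restricted table, the right side of (\ref{eq:tp2}) is zero or the inequality is unchanged. Both tables give $r$ total zero. For any lower set $L'$, the sets $L\cap L'$ and $L\cup L'$ are lower sets, and hence
\[
p[r1_{L\cap L'}]\le0,\qquad p[r1_{L'\setminus L}]=p[r1_{L\cup L'}]-p[r1_L]\le0 .
\]
This proves the claim. Both tables have smaller support, so $p$ is decomposable by induction.

We may now assume that $p[r1_L]<0$ for every proper $L$.

\emph{Step 2: at least three nonzero rows or columns.} By symmetry of the argument, suppose there are at least three nonzero rows. Choose a nonzero function $u(a)$, vanishing on the zero rows, with $p[u]=p[ur]=0$. It takes both signs. Put $p_t=(1+tu)p$. Whenever $p_t\ge0$, it satisfies (\ref{eq:tp2}), since both sides are multiplied by the same nonnegative factor. Also $p_t[r]=0$. The remaining conditions are finitely many linear inequalities in $t$. Thus $p_t$ is admissible precisely for $t$ in a compact interval $[t_-,t_+]$, and $t_-<0<t_+$ because no set is tight for $p$. At each endpoint, either the support has shrunk or some set is tight, since otherwise the interval could be extended. So $p_{t_-}$ and $p_{t_+}$ are decomposable, by induction or by Step 1. The table $p$ is a convex combination of them.

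\emph{Step 3: at most two nonzero rows and two nonzero columns.} If $p$ has rank one, it is itself a product table. Otherwise it has rows $a_1<a_2$, columns $x_1<x_2$, and positive determinant by (\ref{eq:tp2}). In particular $p(a_1,x_1)>0$. We find a nonzero product table $q$, supported within the support of $p$, with $q[r]=0$.
\begin{itemize}
\item If $r(a_1,x_1)=0$, take a point mass at $(a_1,x_1)$.
\item If $r(a_1,x_1)>0$, apply (\ref{eq:low}) to $\{a\le a_1\}$. It gives $p(a_1,x_2)>0$ and $r(a_1,x_2)<0$, so $q$ can be placed on the row $a_1$.
\item If $r(a_1,x_1)<0$, apply (\ref{eq:low}) to $\{x\ge x_2\}$ and use $p[r]=0$. This gives $p(a_2,x_1)>0$ and $r(a_2,x_1)>0$, so $q$ can be placed on the column $x_1$.
\end{itemize}
Now increase $t$ from zero until $p-tq$ first loses a support point, acquires a tight set, or has determinant zero. This happens at a finite $t$, and $p-tq$ is then admissible by continuity. It is decomposable by induction, by Step 1, or because it has rank at most one. Hence so is $p=(p-tq)+tq$.
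\end{proof}

To pass to general laws, fix $\theta$ and write $W=W_\theta$ and $R=A-W$. Given $Z$, the variable $W$ is a strictly increasing affine function of $X$. We may therefore use $W$ in place of $X$ in the definitions of affiliation and of $\mathcal{D}$. Let
\[
g_k(t)=\max\{-k,\min(k,2^{-k}\lfloor2^kt\rfloor)\}.
\]
A \emph{grid function} has the form $f(a,w)=h\{g_k(a),g_k(w)\}$ for some $k\ge1$, where $h$ is nonincreasing in its first argument and nondecreasing in its second. Define
\[
\delta(z)=\sup_fE\{2Rf(A,W)-f(A,W)^2\mid Z=z\},
\]
with the supremum over grid functions. It is enough to use the countably many with rational values, so $\delta$ is measurable. Enumerate these, starting with zero. Choosing for each $z$ the best of the first $j$ gives a member of $\mathcal{D}$. By monotone convergence,
\begin{equation}\label{eq:delta}
E\{\delta(Z)\}\le\Delta(\theta).
\end{equation}

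\begin{Lemma}\label{lem:general}
If $P$ is affiliated, there is a latent variable $U$ such that $A\ci W\mid U,Z$ and $E[\{E(R\mid U,Z)\}^2]\le E\{\delta(Z)\}$.
\end{Lemma}

\begin{proof}
Fix a $z$ at which the conditional law $P_z$ of $(A,W)$ is affiliated and has finite second moments. Until the last paragraph, expectations and $L^2$ norms are computed at this $z$. Optimizing over positive multiples of $f$ gives $E(Rf)\le\delta(z)^{1/2}\|f\|$ for every grid function $f$.

Put $A_k=g_k(A)$, $W_k=g_k(W)$ and $R_k=A_k-W_k$. These converge in $L^2$ to $A$, $W$ and $R$. The level sets of $g_k$ are intervals, so the probability table of $(A_k,W_k)$ satisfies (\ref{eq:tp2}). Let $f_k$ minimize $\|R_k-f\|$ over the polyhedral cone of grid functions of level $k$. Then $E\{(R_k-f_k)f\}\le0$ for all $f$ in that cone, with equality at $f=f_k$. The cone contains the constants and the indicators of lower sets of the grid. Thus $r=R_k-f_k$ satisfies (\ref{eq:low}).

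Normalizing the product tables from Lemma \ref{lem:finite} gives a finite-valued $U_k$ such that $A_k\ci W_k\mid U_k$ and $E(R_k\mid U_k)=E(f_k\mid U_k)$. Also
\[
\|f_k\|^2=E(R_kf_k)\le\{\delta(z)^{1/2}+\|R_k-R\|\}\,\|f_k\| .
\]
By Jensen's inequality it follows that
\begin{equation}\label{eq:level}
\|E(R_k\mid U_k)\|\le\delta(z)^{1/2}+\|R_k-R\| .
\end{equation}

Let $M_k$ be the distribution of the pair $(\mu,\nu)$ of conditional laws of $A_k$ and $W_k$ given $U_k$. It is a law on $\mathcal{P}(\R)^2$, where $\mathcal{P}(\R)$ is the space of probability measures with the weak topology. The laws of $A_k$ and $W_k$ are tight, so $(M_k)$ is tight by Markov's inequality. Pass to a subsequence with weak limit $M$. For bounded continuous $u$ and $v$,
\[
\int\mu(u)\nu(v)\,dM=\lim_kE\{u(A_k)v(W_k)\}=E\{u(A)v(W)\},
\]
so $\int\mu\otimes\nu\,dM=P_z$. Let $\tau_j(t)=\max\{-j,\min(j,t)\}$. By (\ref{eq:level}),
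\begin{align*}
\|\mu(\tau_j)-\nu(\tau_j)\|_{L^2(M)}&=\lim_k\|E\{\tau_j(A_k)-\tau_j(W_k)\mid U_k\}\|\\
&\le\delta(z)^{1/2}+\|A-\tau_j(A)\|+\|W-\tau_j(W)\| .
\end{align*}
Write $\bar\mu$ and $\bar\nu$ for the means of $\mu$ and $\nu$. Jensen's inequality gives $\|\bar\mu-\mu(\tau_j)\|_{L^2(M)}\le\|A-\tau_j(A)\|$, and likewise for $\nu$. Letting $j\to\infty$, we obtain
\begin{equation}\label{eq:mix}
\int\mu\otimes\nu\,dM=P_z,\qquad\int(\bar\mu-\bar\nu)^2\,dM\le\delta(z).
\end{equation}

The pairs $(z,M)$ satisfying (\ref{eq:mix}) form a Borel subset of a product of Polish spaces, and almost every section is nonempty. By the Jankov--von Neumann theorem \citep[Theorem 18.1]{kechris1995}, such a set has a universally measurable selection $z\mapsto M_z$. After modification on a null set, the selection is Borel. Now draw $Z$ from its law, draw $U=(\mu,\nu)$ from $M_Z$, and draw $(A,W)$ from $\mu\otimes\nu$. By (\ref{eq:mix}), this reproduces the observed law and has the required properties.
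\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take $U$ from Lemma \ref{lem:general} and put $X^*=E(X\mid U,Z)$. Conditional independence gives $E(X\mid U,A,Z)=X^*$, which implies (\ref{eq:m1}). It also gives
\[
E(A\mid U,X,Z)-\gamma^Tb(C)-\beta X^*=E(R\mid U,Z).
\]
Condition both sides on $(X^*,X,Z)$. By Jensen's inequality, Lemma \ref{lem:general} and (\ref{eq:delta}), the left side of (\ref{eq:misfit}) is at most $\Delta(\theta)$. Theorem \ref{thm:nec} gives equality. If (\ref{eq:ineq}) holds, then $\Delta(\theta)=0$, so this $X^*$ satisfies (\ref{eq:m2}).
\end{proof}

\begin{Lemma}\label{lem:interval}
For every $B\subset\R$ there is a lower set $L_B$ with $\phi_B(a,w)=(a-w)1_{L_B}(a,w)$. Conversely, if $L$ is a lower set and $B=\{t:(t,t)\in L\}$, then $(a-w)1_L(a,w)\le\phi_B(a,w)$ everywhere.
\end{Lemma}

\begin{proof}
Let $L_B=\{a>w,\ [w,a]\subset B\}\cup\{a\le w,\ [a,w]\cap B\ne\emptyset\}$. To see that it is a lower set, take $(a,w)\in L_B$, $a'\le a$ and $w'\ge w$. If $a\le w$, then $[a',w']\supset[a,w]$. If $a'>w'$, then $[w',a']\subset[w,a]\subset B$. In the remaining case, $[a',w']$ meets $[w,a]\subset B$. So $(a',w')\in L_B$ in each case.

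For the converse, if $a>w$ and $(a,w)\in L$, then $(t,t)\in L$ for all $t\in[w,a]$. If $a<w$ and $(t,t)\in L$ for some $t\in[a,w]$, then $(a,w)\in L$. Thus passing from $L$ to $L_B$ only adds points where $a>w$ and only removes points where $a<w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
(a) Let $\theta$ be compatible with $P$. By Theorem \ref{thm:nec} and Lemma \ref{lem:interval}, $E_P(h)\le0$ for all $h\in\mathcal{H}_\theta$. Hence $V(\Pn,\theta)\le\sup_{h\in\mathcal{H}_\theta}(\Pn-P)h$. For a countable class with values in an interval of length $2\ell$, this supremum is at most twice the empirical Rademacher average plus $6\ell\{\log(2/\alpha)/(2n)\}^{1/2}$, with probability at least $1-\alpha$ \citep[Theorem 3.3, rescaled]{mohri2018}. That bound is $c_n(\theta)$.

(b) Let $\mathcal{H}=\bigcup_\theta\mathcal{H}_\theta$. Below, $K_1,K_2,\dots$ depend only on $\ell$ and the dimensions. We first show that
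\begin{equation}\label{eq:rad}
E\sup_{h\in\mathcal{H}}\Big|\frac1n\sum_{i=1}^n\sigma_ih_i\Big|\le K_1n^{-1/2}.
\end{equation}
We use the standard fact that, for the indicators of a class of sets of VC dimension $v\ge1$, this expectation is at most a universal constant times $(v/n)^{1/2}$ \citep[Section 8.3]{vershynin2018}. Write
\[
\phi_B(a,w)=(a-w)_+1\{[w,a]\subset B\}+(w-a)_+1\{[a,w]\subset B^c\}-(w-a)_+ .
\]
Up to sign and the interchange of $a$ and $w$, all three terms have the form of the first, as do the positive and negative parts of $w-a$. It therefore suffices to treat the functions
\[
\int_0^\ell1\{A-W_\theta>t,\ [W_\theta,A]\subset B,\ Z\in G\}\,dt .
\]
Fix $t\in(0,\ell)$. Within the interval containing $A$ and $W_\theta$, only components of $B$ longer than $t$ matter, and there are at most $N=\lfloor\ell/t\rfloor$ of them. So the event is a fixed Boolean combination of a rectangle in $Z$ and at most $4N+1$ half-spaces in $(A,X,b(C))$. By Sauer's lemma, as $(\theta,B,G)$ varies, these events have VC dimension at most $K_2N\log(N+1)$. Moving the supremum inside the integral bounds the expectation by
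\[
K_3n^{-1/2}\int_0^\ell\{(\ell/t)\log(1+\ell/t)\}^{1/2}\,dt .
\]
The integral is finite, which proves (\ref{eq:rad}).

By symmetrization and (\ref{eq:rad}), the nonnegative variable
\[
S_n=\sup_{h\in\mathcal{H}}|(\Pn-P)h|+\sup_{\theta\in\Theta}c_n(\theta)
\]
has mean at most $Kn^{-1/2}$. If the test does not reject, then $V(\Pn,\theta)\le c_n(\theta)$ for some $\theta$, and so $V(P)\le S_n$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
The first assertion follows from Theorem \ref{thm:test}(b). Suppose that $V(P)=0$.

\emph{Step 1: a parameter with $\delta(Z)=0$.} If $1_L$ is a grid function, the set $B$ of Lemma \ref{lem:interval} is a finite union of dyadic intervals. That lemma then gives
\begin{equation}\label{eq:V}
E[R_\theta f(A,W_\theta)1\{Z\in G\}]\le V(P,\theta)
\end{equation}
for $f=1_L$. Integration over level sets extends (\ref{eq:V}) to grid functions with values in $[0,1]$. Pointwise limits extend it to continuous $f:\R^2\to[0,1]$ that are nonincreasing in $a$ and nondecreasing in $w$. For such $f$, the left side of (\ref{eq:V}) is continuous in $\theta$.

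Choose $\theta_j\to\theta\in\Theta$ with $V(P,\theta_j)\to0$. At $\theta$, the left side of (\ref{eq:V}) is nonpositive for all these continuous $f$. Taking $f=1$ and using the second family of functions in $\mathcal{H}_{\theta_j}$ also gives $E[R_\theta1\{Z\in G\}]=0$. A lower set whose indicator is a grid function is a finite union of quadrants $\{a<u,\ w\ge v\}$, with $u$ and $v$ possibly infinite. Its indicator is therefore a pointwise limit of continuous $f$ of the above kind. Every grid function is a constant plus a nonnegative combination of such indicators. Hence $E[R_\theta f1\{Z\in G\}]\le0$ for all grid functions $f$ and all $G$.

A finite signed measure that is nonpositive on all dyadic rectangles is nonpositive. So $E(R_\theta f\mid Z)\le0$ almost surely for all rational-valued grid functions, and $\delta(Z)=0$. The construction in Lemma \ref{lem:general}, rewritten in terms of $X$, now represents $P$ as follows. There is a pair of random laws $(\mu,\nu)$ on $[0,1]$ such that $(A,X)$ has law $\mu\otimes\nu$ given $(Z,\mu,\nu)$, and $\bar\mu=\gamma^Tb(C)+\beta\bar\nu$ almost surely.

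\emph{Step 2: finite mixtures are limits of null laws.} Take finitely many tuples $(c_j,y_j,\mu_j,\nu_j)$, $j=1,\dots,m$, with $\bar\mu_j=\gamma^Tb(c_j)+\beta\bar\nu_j$. Let $Q$ be the law obtained by choosing $j$ uniformly, setting $Z=(c_j,y_j)$, and drawing $(A,X)$ from $\mu_j\otimes\nu_j$. We show that $Q$ is a limit of laws in $\mathcal{N}$ in total variation. As in \citet{shah2020}, the idea is to encode information in small changes of the conditioning variable.

For each $c$ among the $c_j$, consider the nonempty interval $J_c=\{t\in[0,1]:\gamma^Tb(c)+\beta t\in[0,1]\}$. If it is a single point, then the line meets the unit square only at a corner, because $\beta>0$. In that case $A$ and $X$ are constant given $C=c$, and we make no change. Otherwise, for each $j$ with $c_j=c$, choose $t_j\in J_c\setminus\{\bar\nu_j\}$ and replace $\mu_j$ and $\nu_j$ by
\[
(1-\epsilon_j)\mu_j+\epsilon_j\,\mathrm{Bernoulli}\{\gamma^Tb(c)+\beta t_j\},\qquad(1-\epsilon_j)\nu_j+\epsilon_j\,\mathrm{Bernoulli}(t_j).
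\]
The means still lie on the line. We can choose arbitrarily small $\epsilon_j>0$ so that the new values $\bar\nu_j$ are distinct.

Set $X^*=\bar\nu_j$ and $Y_a=Y$ for all $a$. Given $(X^*,C)$, either the index $j$ is determined or $(A,X)$ is constant. In both cases $A$, $X$ and $Y$ are conditionally independent with the required means. The perturbed law therefore belongs to $\mathcal{N}$, and it is within $2\max_j\epsilon_j$ of $Q$. Consequently, any test of level $\alpha$ on $\mathcal{N}$ rejects with probability at most $\alpha$ under $Q^n$.

\emph{Step 3: averaging.} We use the resampling device of \citet{barber2020}. Draw the $m$ tuples independently from the representation in Step 1, and then draw $n$ observations from the resulting $Q$. By Step 2, the overall rejection probability is at most $\alpha$. With probability at least $1-n^2/m$ the $n$ chosen indices are distinct, and given this event the sample has law $P^n$. Hence $(1-n^2/m)$ times the power at $P$ is at most $\alpha$. Let $m\to\infty$.
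\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slope}]
Center $A$, $X$ and $X^*$, so that the intercept is zero in every representation. Model (\ref{eq:eiv}) is the same as (\ref{eq:m1}) and (\ref{eq:m2}) with no $Z$. Every member of $\mathcal{I}$ is positive, since $\Cov(A,X)=\beta\Var(X^*)$ in any representation.

(a) Consider the real numbers $\beta'$ such that
\begin{equation}\label{eq:wald}
\Cov(A,1_L)\le\beta'\Cov(X,1_L)\quad\text{for all Borel lower sets }L .
\end{equation}
By integration over level sets, this is (\ref{eq:ineq}) for the residual $A-\beta'X$. The true slope satisfies it by Theorem \ref{thm:nec}. Sets with $\Cov(X,1_L)=0$ therefore impose no restriction, and the solution set is $[\underline\beta,\overline\beta]$.

Integrating (\ref{eq:wald}) over $t$ with $L=\{x>t\}$ gives $\Cov(A,X)\le\beta'\Var(X)$. With $L=\{a\le t\}$, it gives $\beta'\Cov(A,X)\le\Var(A)$. This is the second inclusion, and it shows that every solution is positive. The remaining assertions follow from Theorems \ref{thm:nec} and \ref{thm:sharp}.

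(b) If $E(A\mid X)$ is linear, the choice $X^*=X$ puts the forward slope in $\mathcal{I}$. Conversely, suppose that $\underline\beta$ is the forward slope. The function $t\mapsto E[(A-\underline\beta X)1\{X>t\}]$ is nonpositive by (\ref{eq:wald}), is right-continuous, and has integral $\Cov(A-\underline\beta X,X)=0$. It therefore vanishes, and so $E(A\mid X)=\underline\beta X$. For the upper endpoint, argue in the same way with $X^*=E(X\mid A)$ and the sets $\{a\le t\}$.

(c) Let $\beta'\in[\underline\beta,\overline\beta]$, and put $u(t)=\mathrm{sign}(t)\min(|t|,j)^{p-1}$. By (\ref{eq:wald}), $E\{(A-\beta'X)u(X)\}\le0$. By (\ref{eq:eiv}), $E\{Au(X)\}=\beta E\{(X-\varepsilon)u(X)\}$. Together these give
\[
(1-\beta'/\beta)\,E\{Xu(X)\}\le E\{\varepsilon u(X)\}.
\]
Suppose $\beta'<\beta$, and put $X_j=\min(|X|,j)$. The left side is at least $(1-\beta'/\beta)\|X_j\|_p^p$. By H\"older's inequality, the right side is at most $\|\varepsilon\|_p\|X_j\|_p^{p-1}$. Letting $j\to\infty$ and using $\|X\|_p\ge\|X^*\|_p$, we obtain $1-\beta'/\beta\le\|\varepsilon\|_p/\|X^*\|_p$. This contradicts the hypothesis.

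Similarly, $E\{(A-\beta'X)u(A)\}\ge0$ and $\beta E\{Xu(A)\}=E\{(A-\eta)u(A)\}$ give
\[
(1-\beta/\beta')\,E\{Au(A)\}\le E\{\eta u(A)\}.
\]
Since $\|A\|_p\ge\beta\|X^*\|_p$, the same argument excludes $\beta'>\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ace}]
In arm $a$, the pair $(Y,X)$ satisfies (\ref{eq:eiv}) with slope $\beta_a$. Hence $\beta_a\in[\underline\beta_a,\overline\beta_a]$, and
\[
E(Y_a)=\gamma_a+\beta_aE(X)=E(Y\mid A=a)+\beta_a\{E(X)-E(X\mid A=a)\}.
\]
Subtraction gives the formula.

Conversely, under affiliation, choose any $\beta_a\in[\underline\beta_a,\overline\beta_a]$ for $a=0,1$. Theorem \ref{thm:slope}(a) provides an intercept $\gamma_a$ and a variable $X^*$ satisfying (\ref{eq:eiv}) within each arm. Set $Y_a=Y$ when $A=a$, and $Y_a=\gamma_a+\beta_aX^*$ otherwise. Both assumptions of the corollary hold, and the observed law is unchanged.
\end{proof}

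\end{document}
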